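\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\wls}{w-lim\,sup}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\skel}{skel}
\DeclareMathOperator{\gap}{gap}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
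\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A skeleton law for the outer limit of non-unique convex Empirical Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-4em}

\begin{abstract}
In non-unique convex empirical risk minimization (ERM), upper semicontinuity places the outer limit of the empirical solution sets inside the population solution set $\Ccal$. We determine how far this inclusion can be improved under independent sampling. For every Lipschitz convex loss on a separable Hilbert space with bounded, identifiable minimizers, near-minimizers with gap of order $1/n$ almost surely accumulate weakly at every point of the closed two-dimensional skeleton of $\Ccal$. Under quadratic growth and uniform convergence at a polynomial rate, they accumulate nowhere else. For larger gaps the outer limit is again a skeleton, whose dimension is given by a series test. The same law governs Tikhonov regularization. Examples with an arbitrary prescribed $\Ccal$ show that the resulting bounds for exact minimizers are sharp and that a growth condition is necessary.
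\end{abstract}

\section{Introduction}

ERM replaces a population risk $\Lcal$ by the empirical risk $\Lcal_n$ of $n$ observations. When $\Lcal$ is convex without being strictly convex, $\Ccal=\argmin\Lcal$ can be a large convex set. Bounja, Laayouni and Sakat \citep{BLS} propose Painlev\'e--Kuratowski upper semicontinuity as the notion of stability for this situation. Under Mosco convergence and boundedness of minimizers, they prove that the outer limit of the minimizers, and of near-minimizers with vanishing gap, is contained in $\Ccal$. Under quadratic growth they bound the distance to $\Ccal$. They also give an example in which the inclusion is strict. This leaves the question of which part of $\Ccal$ is actually approached as observations accumulate. We show that the answer depends on the loss and the distribution only through the faces of $\Ccal$.

The closest earlier result is an example of Sch\"otz \citep[Appendix~A.2]{Schotz}. For the coordinatewise median of the uniform distribution on $\{0,1\}^d$, he deduces from P\'olya's recurrence theorem that the outer limit consists of the points of $[0,1]^d$ with at most two coordinates outside $\{0,1\}$. That problem splits into independent coordinates, each driven by a simple random walk. The general results we know of concern other questions. Strong laws give the inclusion in $\Ccal$ \citep{KingWets,Schotz,EvansJaffe}. Caponnetto and Rakhlin \citep{CapRakh} show that, over Donsker classes, the $L^2$ diameter of the $o(n^{-1/2})$-minimizers tends to zero in probability. For Fr\'echet means, Blanchard and Jaffe \citep{BlanchardJaffe} find the gap, of order $\sqrt{\log\log n/n}$, above which near-minimizers converge almost surely to the whole solution set. None of these general results identifies the outer limit at smaller gaps, where it is determined by rare sample sizes.

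We identify it for an arbitrary bounded convex $\Ccal$, possibly curved or infinite-dimensional, with no smoothness, product structure or density assumption. Let $\Kcal_j$ be the weak closure of the union of the faces of $\Ccal$ of dimension at most $j$. The results are the following.
\begin{enumerate}[label=(\roman*),leftmargin=22pt,itemsep=1pt,topsep=2pt]
\item \emph{A lower bound for every loss.} In the qualitative regime of \citep{BLS}, with identifiable minimizers, the weak outer limit of the $\eps_n$-minimizers contains $\Kcal_2$ once $\eps_n$ exceeds an explicit multiple of $1/n$. More generally, when $\sqrt n\,\eps_n$ is nonincreasing, it contains $\Kcal_\kappa$, where
\[
\kappa=\sup\Big\{j\ge2:\ \sum_n n^{-1}(\sqrt n\,\eps_n)^{j-2}=\infty\Big\}.
\]
\item \emph{A matching upper bound.} Under quadratic growth and uniform convergence at a polynomial rate, the outer limit equals $\Kcal_\kappa$. The same set is the cluster set of the Tikhonov solution with parameter $\eps_n$, provided $n\eps_n\to\infty$.
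\item \emph{Sharpness for exact minimizers.} Under the hypotheses of (ii), their outer limit lies between $\Kcal_0$ and $\Kcal_2$, and both bounds are attained for every $\Ccal$. Without quadratic growth, each of $\Kcal_3,\Kcal_4,\dots$ and $\Ccal$ itself occurs.
\end{enumerate}

The series is that of the Dvoretzky--Erd\H os test for the rate of escape of a $j$-dimensional random walk \citep{DvoretzkyErdos}. Our proofs extract a simple random walk from the sample, in the spirit of McDonald's extraction of a Bernoulli part \citep{McDonald}. For the lower bound, a fixed-point argument turns the optimization problem into a moving target for this walk. The upper bound uses a quantitative form of the classical fact that a convex function has a $j$-dimensional subdifferential only on a set of codimension at least $j$ \citep{AndersonKlee,AAC}.

\section{Variational and probabilistic setting}

Let $\Hcal$ be a separable real Hilbert space, and let $Z,Z_1,Z_2,\dots$ be independent observations with law $P$. Set
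\[
\Lcal_n(f)=\Fcal(f)+\frac1n\sum_{i=1}^n\ell(f,Z_i),\qquad
\Lcal(f)=\Fcal(f)+\E\,\ell(f,Z),
\]
and write $\Ccal=\argmin\Lcal$ and $\Ccal_n(\eps)=\{f:\Lcal_n(f)\le\inf\Lcal_n+\eps\}$. Throughout, $B$ is the closed ball of radius $R$ centered at $0$. It is compact and metrizable in the weak topology. The symbols $\lesssim$ and $\asymp$ hide constants that depend on the fixed data of a statement, but not on times or scales.

\begin{assumption}[Convex Lipschitz losses with bounded minimizers]\label{ass:basic}
The functional $\Fcal:\Hcal\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. The loss $\ell(f,z)$ is measurable in $z$, convex and $G$-Lipschitz in $f$, and normalized by $\ell(0,z)=0$. The set $\Ccal$ is nonempty and $R_0:=\sup_{f\in\Ccal}\|f\|<R$. Almost surely, $\Lcal_n$ has a global minimizer in $B$ for all large $n$.
\end{assumption}

\begin{assumption}[Identifiability]\label{ass:id}
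For distinct $f,g\in\Ccal$, the variable $\ell(f,Z)-\ell(g,Z)$ is not almost surely constant.
\end{assumption}

\begin{definition}[Weak outer limit]
For sets $A_n\subset\Hcal$, $\wls A_n$ is the set of weak limits of sequences $f_{n_l}\in A_{n_l}$ with $n_l\to\infty$. It contains the strong outer limit used in \citep{BLS}. It is weakly closed when $A_n\subset B$ for large $n$.
\end{definition}

\begin{definition}[Skeleton]
For $x\in\Ccal$, let $V_x$ be the linear space of all $v$ such that $x\pm tv\in\Ccal$ for some $t>0$. The \emph{$j$-skeleton} is $\skel_j\Ccal=\{x\in\Ccal:\dim V_x\le j\}$, and $\Kcal_j$ is its weak closure. We put $\Kcal_\infty=\Ccal$.
\end{definition}

Thus $\skel_0\Ccal$ is the set of extreme points. If $A$ is a closed affine subspace of codimension at most $j$, then
\begin{equation}\label{eq:section}
\text{every extreme point of }\Ccal\cap A\text{ belongs to }\skel_j\Ccal,
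\end{equation}
because a space $V_x$ of dimension greater than $j$ contains a nonzero vector parallel to $A$. Every weak neighborhood of a point contains an affine subspace of finite codimension through that point. Hence, by the Krein--Milman theorem, $\bigcup_j\skel_j\Ccal$ is weakly dense in $\Ccal$.

\begin{definition}[Index of a tolerance]
A deterministic sequence $\eps_n\ge0$ is \emph{regular} if $\sqrt n\,\eps_n$ is nonincreasing. Its \emph{index} $\kappa\in\{2,3,\dots,\infty\}$ is the supremum of the integers $j\ge2$ for which $\sum_n n^{-1}(\sqrt n\,\eps_n)^{j-2}=\infty$, with $0^0=1$.
\end{definition}

The series diverges for every integer $2\le j\le\kappa$. The index is $2$ for $\eps_n=0$ and for $\eps_n=cn^{-a}$ with $a>1/2$. It is $\lfloor2+1/b\rfloor$ for $\eps_n=n^{-1/2}(\log(n+1))^{-b}$ with $b>0$, and it is $\infty$ for $\eps_n=n^{-1/2}$.

We first show that the empirical risk is affine on $\Ccal$, with a random walk as its slope.

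\begin{lemma}[Linearization and consistency]\label{lem:lin}
Suppose Assumption~\ref{ass:basic} holds.
\begin{enumerate}[label=(\roman*),leftmargin=22pt]
\item There is a measurable $\Hcal$-valued map $\xi$ with $\E\,\xi(Z)=0$ and $\|\xi\|\le2G$ such that, for all $z$ outside a null set, all $x\in\Ccal$ and all $f\in\Hcal$,
\begin{equation}\label{eq:lin}
\Fcal(f)+\ell(f,z)-\Fcal(x)-\ell(x,z)\ \ge\ -\ip{\xi(z)}{f-x},
\end{equation}
with equality when $f\in\Ccal$.
\item Almost surely, $\wls\Ccal_n(\eps_n)\subset\Ccal$ for every sequence $\eps_n\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Strassen's theorem \citep[Theorem~1]{Strassen}, applied to directional derivatives, every subgradient of $\E\,\ell(\cdot,Z)$ at a point $g$ has the form $\E\,\zeta(Z)$, where $\zeta$ is measurable and $\zeta(z)\in\partial\ell(g,z)$ almost surely.

(i) Fix $f_0\in\Ccal$. The sum rule and $0\in\partial\Lcal(f_0)$ give such a $\zeta$ at $f_0$ with $-\E\zeta\in\partial\Fcal(f_0)$. The remainders
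\[
\ell(f,z)-\ell(f_0,z)-\ip{\zeta(z)}{f-f_0}
\quad\text{and}\quad
\Fcal(f)-\Fcal(f_0)+\ip{\E\zeta}{f-f_0}
\]
are nonnegative, and their sum has mean $\Lcal(f)-\Lcal(f_0)$. So both vanish almost surely for each $f\in\Ccal$. By separability and continuity of $\ell$, one null set serves all $f\in\Ccal$. Take $\xi=\E\zeta-\zeta$.

(ii) This is the standard argument of \citep{KingWets}. For each $g$ in a countable dense set, choose a measurable subgradient $\zeta_g$, and apply the strong law to $\ell(g,Z_i)$ and $\zeta_g(Z_i)$. If $f_n\rightharpoonup f$ along a subsequence, the subgradient inequality gives
\[
\liminf\Lcal_n(f_n)\ge\Fcal(f)+\E\,\ell(g,Z)+\ip{\E\zeta_g}{f-g}\ge\Lcal(f)-2G\|f-g\|.
\]
If $f_n\in\Ccal_n(\eps_n)$, the left side is at most $\lim\Lcal_n(f_0)=\min\Lcal$. Let $g\to f$.
\end{proof}

We discard the null set and define
\[
W_n=\sum_{i=1}^n\xi(Z_i),\qquad
\Ucal=\big\{\E[\theta(Z)\xi(Z)]:\ \theta\text{ bounded and measurable},\ \E\,\theta(Z)=0\big\}.
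\]
Let $\Ucal_1$ consist of the elements of $\Ucal$ that can be represented with $|\theta|\le1$. Assumption~\ref{ass:id} says that $\E\ip{\xi(Z)}{f-g}^2>0$ for distinct $f,g\in\Ccal$. Taking $\theta=\ip{\xi}{f-g}$ shows that the linear space $\Ucal$ separates the points of $\Ccal$. By compactness, it therefore generates the weak topology of $\Ccal$.

\section{Failure modes without sampling or sufficient tolerance}

Two elementary examples delimit what can be proved. We write $\iota_{\Ccal}$ for the convex indicator of $\Ccal$.

\begin{proposition}[Deterministic perturbations impose no structure]\label{prop:det}
Let $\Ccal$ be bounded, closed and convex, and let $A\subset\Ccal$ be nonempty and weakly closed. There are convex functionals Mosco-converging to $\iota_{\Ccal}$ whose minimizers have weak outer limit $A$.
\end{proposition}

\begin{proof}
Let $(a_n)$ be a sequence in $A$ that visits every point of a countable dense subset of $A$ infinitely often. The functionals $\iota_{\Ccal}+\|\cdot-a_n\|^2/n$ converge uniformly on their common domain, and their minimizers are the points $a_n$.
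\end{proof}

\begin{proposition}[Gaps below $1/n$ can miss a two-dimensional face]\label{prop:small}
Let $\Ccal=[-1,1]^2$, $\Fcal=\iota_{\Ccal}$ and $\ell(f,z)=-\ip zf$, with $Z$ uniform on $[-1,1]^2$. For $\eps_n=1/(n\log(n+1))$, the outer limit of $\Ccal_n(\eps_n)$ almost surely contains no interior point of $\Ccal$.
\end{proposition}

\begin{proof}
If $\Ccal_n(\eps_n)$ contains a point with $|f|_\infty\le1-\alpha$, then $\alpha|W_n|_1\le n\eps_n$. The density of $W_n$ is $O(1/n)$, so for fixed $\alpha>0$ this event has probability $O(1/(n\log^2n))$. Apply the Borel--Cantelli lemma for each rational $\alpha$.
\end{proof}

Identifiability is also needed, since $\ell\equiv0$ gives $\Ccal_n(0)=\Ccal$ for all $n$. Assumption~\ref{ass:id} excludes directions of $\Ccal$ that no observation can detect, such as the common kernel of the features in least squares. It allows ties between predictors that behave differently on the data, as occur with hinge, quantile and linear losses.

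\section{Recurrence of the skeleton in the Mosco regime}

A point of the $j$-skeleton can be isolated by one linear functional and $j$ quadratic penalties.

\begin{lemma}[Isolating a point of the skeleton]\label{lem:peak}
Let $\Vcal\subset\Hcal$ be a linear space that separates the points of $\Ccal$. Let $x\in\skel_j\Ccal$, and let $U$ be a relatively weakly open neighborhood of $x$ in $\Ccal$. There are $u_0,\dots,u_j\in\Vcal$ and $\beta,\delta>0$ such that, with
\begin{equation}\label{eq:Q}
q(f)=\ip{u_0}{f-x}-\beta\sum_{i=1}^j\ip{u_i}{f-x}^2,\qquad Q=\{f\in B:q(f)\ge-\delta\},
\end{equation}
one has $Q\cap\Ccal\subset U$.
\end{lemma}

\begin{proof}
Since $\dim V_x\le j$, there are $u_1,\dots,u_j\in\Vcal$ such that no nonzero vector of $V_x$ is orthogonal to all of them. Then $x$ is an extreme point of
\[
\Ccal'=\{f\in\Ccal:\ip{u_i}{f-x}=0\text{ for }1\le i\le j\}.
\]
By Milman's converse to the Krein--Milman theorem, $x$ lies outside the closed convex hull of the weakly compact set $\Ccal'\setminus U$. By compactness, finitely many elements of $\Vcal$ distinguish $x$ from all points of this hull. Finite-dimensional separation then gives $u_0\in\Vcal$ with $\ip{u_0}{f-x}<0$ on $\Ccal'\setminus U$. The weakly compact sets $\{f\in\Ccal\setminus U:q(f)\ge-1/\beta\}$ decrease as $\beta\uparrow\infty$ and have empty intersection. One of them is therefore empty, and we take $\delta=1/\beta$.
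\end{proof}

The set $Q$ is convex, weakly compact, and contains $x$. Replacing $(u_i,\beta,\delta)$ by $(cu_i,\beta/c,c\delta)$ with $c>0$ does not change it. So vectors $u_i\in\Ucal$ may always be rescaled into $\Ucal_1$.

Next we write the sample as a Lipschitz function of an independent simple random walk.

\begin{lemma}[An embedded simple random walk]\label{lem:walk}
Take $k$ vectors $u_i\in\Ucal_1$, and define $\pi:\Hcal\to\R^k$ by $\pi f=(\ip{u_i}f)_i$. The sample can be constructed together with
\begin{itemize}[itemsep=0pt,topsep=2pt]
\item a process $X_m\in\mathbb Z^k$ whose coordinates are independent simple random walks, and
\item finitely supported random positive measures $\nu_m(t)$, $t\in[-m,m]^k$, of mass $km$, jointly independent of $X$,
\end{itemize}
so that the following hold, with $Y_m(t):=\int\xi\,d\nu_m(t)-\pi^*t$:
\begin{enumerate}[label=(\alph*),leftmargin=22pt,itemsep=0pt]
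\item $\nu_m(X_m)=\sum_{s\le km}\delta_{Z_s}$;
\item the total variation norm of $\nu_m(t)-\nu_m(t')$ is at most $|t-t'|_1$;
\item $\E\sup_t\|Y_m(t)\|\le8kG\sqrt m$ and $\E\|Y_m(t)-Y_m(0)\|^2\le4G^2|t|_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\theta_i$ represent $u_i$. The probability measures $(1\pm\theta_i)P$ have average $P$, and under them $\xi$ has mean $\pm u_i$. Independently of $X$, take $2k$ independent i.i.d.\ sequences $(Z^{i,\pm}_s)_{s\ge1}$ with these laws. In round $m$, for each $i$ in turn, read the first unused term of $Z^{i,+}$ or of $Z^{i,-}$, according to the sign of the $m$th step of $X^i$. Given the past, each term read has law $P$. The terms read thus form an i.i.d.\ sample.

With $[a]=\min\{1,\max\{0,a\}\}$, set
\[
\nu_m(t)=\sum_{i,\pm}\ \sum_{s\ge1}\Big[\frac{m\pm t_i}2-s+1\Big]\,\delta_{Z_s^{i,\pm}}.
\]
Properties (a) and (b) are immediate. The vector $Y_m(t)$ is a sum of $2k$ independent, linearly interpolated, centered random walks, evaluated at the times $(m\pm t_i)/2\le m$. Their steps have second moment at most $4G^2$. Doob's inequality and orthogonality of increments give (c).
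\end{proof}

We use two standard binomial estimates. For $t\in m+2\mathbb Z$ and an absolute constant $c>0$,
\begin{equation}\label{eq:llt}
\Pb(X^i_m=t)\lesssim m^{-1/2}e^{-ct^2/m},\qquad
\Pb(X^i_m=t)\gtrsim m^{-1/2}\ \text{ if }|t|=O(\sqrt m)\text{ and }m\text{ is large}.
\end{equation}

The next proposition allows a Tikhonov term and an additional requirement on $W_n$. These are needed only in Sections~\ref{sec:tik} and~\ref{sec:sharp}.

\begin{proposition}[Recurrence]\label{prop:rec}
Suppose Assumption~\ref{ass:basic} holds. Let $Q$ be given by \eqref{eq:Q}, with $x\in\Ccal$ and $u_0,\dots,u_j\in\Ucal_1$. Let $J_n=\Lcal_n+\frac{\lambda_n}2\|\cdot\|^2$, with deterministic $0\le\lambda_n=O(n^{-1/2})$. Suppose that one of the following holds:
\begin{itemize}[itemsep=0pt,topsep=2pt]
\item $j=0$ and $\eps_n=0$;
\item $j=2$ and $\eps_n\ge4GR/n$ for large $n$;
\item $j\ge3$ and $(\eps_n)$ is regular with index at least $j$.
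\end{itemize}
Then, almost surely,
\begin{equation}\label{eq:hit}
\min_QJ_n\le\min_BJ_n+\eps_n\qquad\text{for infinitely many }n.
\end{equation}
If $v\perp u_1,\dots,u_j$ and $\ip{u_0}v>0$, then for any fixed $K$ one can also require $\ip{W_n}v\ge K\sqrt n$ at these times.
\end{proposition}

\begin{proof}
The minima are measurable, being infima over countable dense subsets of the epigraph of $\Fcal$ restricted to $Q$ or $B$. The asserted events are invariant under finite permutations of the sample. By the Hewitt--Savage law, it suffices to show that they have positive probability.

Apply Lemma~\ref{lem:walk} to $u_0,\dots,u_j$, so that $k=j+1$, and consider the times $n=km$. Write $X_m=(X_m^0,X_m')\in\mathbb Z\times\mathbb Z^j$. For $(a,t)\in[-m,m]\times[-m,m]^j$, put
\[
J_{a,t}(f)=n\Fcal(f)+\int\ell(f,\cdot)\,d\nu_m(a,t)+\frac{n\lambda_n}2\|f\|^2,\qquad
\gap_m(a,t)=\min_QJ_{a,t}-\min_BJ_{a,t}.
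\]
At $(a,t)=X_m$ we have $J_{a,t}=nJ_n$. Since $|\ell|\le GR$ on $B$, property (b) gives
\begin{equation}\label{eq:gaplip}
|\gap_m(a,t)-\gap_m(a,t')|\le2GR\,|t-t'|_1 .
\end{equation}
For a large constant $M$, define
\[
\Acal_m=\big\{\sup\|Y_m\|\le16kG\sqrt m\big\}\cap\big\{M\sqrt m\le X_m^0\le2M\sqrt m\big\}.
\]
By (c), Markov's inequality and independence, $\Pb(\Acal_m)\gtrsim1$ for large $m$. On $\Acal_m$,
\[
\ip{W_n}v\ge\big(M\ip{u_0}v-16kG\|v\|\big)\sqrt m .
\]
The additional requirement therefore holds on $\Acal_m$ once $M$ is large enough.

\smallskip
\emph{Step 1: a target for the walk.} Work on $\Acal_m$, with $a=X^0_m$ and $b=8M\beta GR\sqrt m$. Take $m$ so large that $b+1\le m$. On the cube $[-b,b]^j$, consider the correspondence
\[
t\ \longmapsto\ \Big\{\big(-a\beta\ip{u_i}{f-x}\big)_{1\le i\le j}:\ f\in\argmin_BJ_{a,t}\Big\}.
\]
Its values are nonempty and convex. They lie in the cube because $\|u_i\|\le2G$. Its graph is closed, because $B$ is weakly compact, $J_{a,t}$ is weakly lower semicontinuous, and $J_{a,t}$ depends continuously on $t$, uniformly on $B\cap\operatorname{dom}\Fcal$. Kakutani's theorem gives a fixed point $t^*$ and an associated minimizer $f^*$. When $j=0$, take any minimizer.

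Combining $J_{a,t^*}(f^*)\le J_{a,t^*}(x)$ with \eqref{eq:lin}, we obtain
\[
-\frac{n\lambda_nR^2}2\le\Big\langle au_0+\sum_{i=1}^jt_i^*u_i+Y_m(a,t^*),\,f^*-x\Big\rangle
\le a\,q(f^*)+32kGR\sqrt m .
\]
Here $n\lambda_n=O(\sqrt m)$ and $a\ge M\sqrt m$. For a sufficiently large deterministic $M$, it follows that $q(f^*)\ge-\delta$. Thus $f^*\in Q$ and $\gap_m(a,t^*)=0$.

Rounding $t^*$ and using \eqref{eq:gaplip}, we find a point $T_m\in(m+2\mathbb Z)^j$ with
\begin{equation}\label{eq:target}
|T_m|_\infty\le b+1,\qquad\gap_m(X_m^0,T_m)\le2jGR .
\end{equation}
Choose the lexicographically first such point. The events $\Acal_m$ and the targets $T_m$ are then measurable functions of $X^0$ and of the measures $\nu$. In particular, they are jointly independent of the process $X'$.

\smallskip
\emph{Step 2: hitting the target.} If $j=0$, the gap vanishes on $\Acal_m$. Since $\Pb(\limsup\Acal_m)>0$, this case is complete.

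Let $j\ge2$. For radii $0\le\rho_m=O(\sqrt m)$, set $\Ecal_m=\Acal_m\cap\{|X_m'-T_m|_\infty\le\rho_m\}$. By \eqref{eq:gaplip} and \eqref{eq:target}, on $\Ecal_m$ we have
\begin{equation}\label{eq:onE}
n\big(\min_QJ_n-\min_BJ_n\big)\le2jGR\,(1+\rho_m).
\end{equation}
Condition on $X^0$ and $\nu$, and use \eqref{eq:llt} and the Markov property of $X'$. For large $m<m'$, this gives
\begin{equation}\label{eq:moments}
\Pb(\Ecal_m)\asymp\frac{(1+\rho_m)^j}{m^{j/2}},\qquad
\Pb(\Ecal_m\cap\Ecal_{m'})\lesssim\Pb(\Ecal_m)\,\frac{(1+\rho_{m'})^j}{(m'-m)^{j/2}} .
\end{equation}
By the Kochen--Stone lemma \citep{KochenStone}, a sequence of events occurs infinitely often with positive probability if
\begin{equation}\label{eq:KS}
\sum_m\Pb(\Ecal_m)=\infty\quad\text{and}\quad
\sum_{m,m'\le N}\Pb(\Ecal_m\cap\Ecal_{m'})\lesssim\Big(\sum_{m\le N}\Pb(\Ecal_m)\Big)^2\ \text{ for large }N.
\end{equation}

If $j=2$, take $\rho_m=0$. By \eqref{eq:moments}, $\sum_{m\le N}\Pb(\Ecal_m)\asymp\log N$, and the double sum is $O(\log^2N)$. So \eqref{eq:KS} holds, and the right side of \eqref{eq:onE} is $4GR\le n\eps_n$.

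If $j\ge3$, put $\psi_n=\sqrt n\,\eps_n$ and $r_l=2^l\psi_{2k\cdot4^l}/(4jGR)$. Since $\psi$ is nonincreasing and the index is at least $j$, we have $\sum_l(r_l/2^l)^{j-2}=\infty$. The terms with $r_l<1$ have a finite sum, and we discard those $l$. For each remaining large $l$, keep only the times $m\in[4^l,2\cdot4^l]$ of the form $4^l+s\lceil r_l^2\rceil$ with $s\in\mathbb Z$, and set $\rho_m=r_l$. At these times the right side of \eqref{eq:onE} is at most $4jGRr_l\le n\eps_n$.

Block $l$ contributes at least a constant multiple of $(r_l/2^l)^{j-2}$ to $\sum\Pb(\Ecal_m)$, so this sum diverges. For fixed $m$, the later times in the same block contribute
\[
\sum_{m'}\Pb(\Ecal_m\cap\Ecal_{m'})\lesssim\Pb(\Ecal_m)\sum_{s\ge1}s^{-j/2}\lesssim\Pb(\Ecal_m).
\]
If $m'$ is in a later block, then $m'-m\ge m'/2$, and hence $\Pb(\Ecal_m\cap\Ecal_{m'})\lesssim\Pb(\Ecal_m)\Pb(\Ecal_{m'})$. Thus \eqref{eq:KS} holds along the retained times.
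\end{proof}

\begin{theorem}[Lower bound for every loss]\label{thm:lower}
Under Assumptions~\ref{ass:basic} and~\ref{ass:id}, almost surely $\Kcal_0\subset\wls\Ccal_n(0)$. If $(\eps_n)$ is regular with index $\kappa$ and $\eps_n\ge4GR/n$ for large $n$, then almost surely
\[
\Kcal_\kappa\subset\wls_{n\to\infty}\Ccal_n(\eps_n).
\]
\end{theorem}

\begin{proof}
For the first claim take $j=0$ and $\eps_n=0$. For the second take any integer $2\le j\le\kappa$. Fix a countable base of the weak topology of $\Ccal$, and let $U$ be a member that meets $\skel_j\Ccal$. Lemma~\ref{lem:peak}, with $\Vcal=\Ucal$, gives a set $Q$ with $Q\cap\Ccal\subset U$. By Proposition~\ref{prop:rec} with $\lambda_n=0$, almost surely there are points $f_n\in Q\cap\Ccal_n(\eps_n)$ for infinitely many $n$. By Lemma~\ref{lem:lin}(ii), their weak cluster points lie in $Q\cap\Ccal\subset U$.

The weakly closed set $\wls(\Ccal_n(\eps_n)\cap B)$ therefore meets every such $U$, and so it contains $\Kcal_j$. If $\kappa=\infty$, it contains every $\Kcal_j$, hence $\Ccal$.
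\end{proof}

This lower bound uses neither a growth condition nor uniform convergence.

\section{Transience of higher faces from quadratic growth}

Let $h(s)=\max_{f\in\Ccal}\ip sf$, and denote the slices of $\Ccal$ by $\Ccal[s,\tau]=\{f\in\Ccal:\ip sf\ge h(s)-\tau\}$. We first show that few slopes $s$ have a thin slice containing a point far from the skeleton.

\begin{lemma}[Volume of exceptional slopes]\label{lem:vol}
Let $\pi:\Hcal\to\R^k$ be bounded and linear, with $k\ge j\ge1$. Let $x\in\Ccal$ and $r>0$ satisfy $|\pi(g-x)|\ge2r$ for all $g\in\skel_{j-1}\Ccal$. Define the $2R$-Lipschitz function
\[
\Gamma(s)=h(s)-\max\{\ip sf:\ f\in\Ccal,\ |\pi(f-x)|\le r\}.
\]
Then, uniformly in $y\in\Hcal$, $\tau>0$ and cubes $I\subset\R^k$ of side $\rho$,
\[
\operatorname{vol}\{t\in I:\Gamma(y+\pi^*t)\le\tau\}\lesssim\tau^j\rho^{k-j}.
\]
\end{lemma}

\begin{proof}
The function $\phi(t)=h(y+\pi^*t)$ is convex and $\Lambda$-Lipschitz, with $\Lambda=R\|\pi\|$. Put $\tau'=(1+2\Lambda)\tau$ and $\sigma=\max\{\tau,4\tau'/r\}\asymp\tau$. Fix a smooth, compactly supported probability density $\vartheta$ that is positive on the closed ball of radius $2$. Let $\phi_\sigma$ be the convolution of $\phi$ with $\sigma^{-k}\vartheta(\cdot/\sigma)$.

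Suppose $\Gamma(s_0)\le\tau$, where $s_0=y+\pi^*t_0$. We claim that $\nabla^2\phi_\sigma(t_0)$ has $j$ eigenvalues $\gtrsim1/\tau$.

Choose $f\in\Ccal[s_0,\tau]$ with $|\pi(f-x)|\le r$, and let $E\subset\R^k$ be any subspace of codimension $j-1$. On the section $\{g\in\Ccal:\pi(g-f)\in E\}$, the functional $\ip{s_0}\cdot$ attains its maximum at an extreme point $g$. Then $g\in\Ccal[s_0,\tau]$, and $g\in\skel_{j-1}\Ccal$ by \eqref{eq:section}. Hence $|\pi(g-f)|\ge r$. Let $w\in E$ be the unit vector in the direction of $\pi(g-f)$.

For $|t-t_0|\le\tau$, both $f$ and $g$ belong to $\Ccal[y+\pi^*t,\tau']$. Using $g$ to bound $\phi(t+\sigma w)$ from below, and $f$ to bound $\phi(t-\sigma w)$, we get
\[
\phi(t+\sigma w)+\phi(t-\sigma w)-2\phi(t)\ge\sigma r-2\tau'\ge\sigma r/2 .
\]
Integrate against a smooth probability density $p\lesssim\tau^{-k}$ supported in $\{|t-t_0|\le\tau\}$. The left side becomes the integral of
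\[
t\longmapsto\int_{-\sigma}^\sigma(\sigma-|a|)\,p(t-aw)\,da
\]
against the nonnegative measure $\partial_w^2\phi$. This function is $\lesssim\tau^{2-k}$ and vanishes outside $\{|t-t_0|\le2\sigma\}$. So $\partial_w^2\phi$ gives that ball mass $\gtrsim\tau^{k-1}$, and consequently $\partial^2_w\phi_\sigma(t_0)\gtrsim1/\tau$. Since $E$ was arbitrary, the Courant--Fischer formula proves the claim.

The map $t\mapsto t+\rho\nabla\phi_\sigma(t)$ is smooth and injective, and sends $I$ into a cube of side $(1+2\Lambda)\rho$. At each point $t_0$ as above, its Jacobian determinant is $\gtrsim(\rho/\tau)^j$. The change of variables formula gives the result.
\end{proof}

\begin{proposition}[Transience]\label{prop:trans}
Suppose Assumptions~\ref{ass:basic} and~\ref{ass:id} hold. Let $j\ge3$, and let $\psi_n\ge0$ be nonincreasing with $\sum_n\psi_n^{j-2}/n<\infty$. Then, almost surely,
\[
\wls_{n\to\infty}\Ccal[W_n,\sqrt n\,\psi_n]\subset\Kcal_{j-1}.
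\]
\end{proposition}

\begin{proof}
After adding $n^{-1/(2j+4)}$ to $\psi_n$, we may assume $\psi_n^{j+2}\ge n^{-1/2}$. Let $x\in\Ccal\setminus\Kcal_{j-1}$. Since $\Ucal$ generates the weak topology of $\Ccal$, the hypothesis of Lemma~\ref{lem:vol} holds for some $r>0$ and some $\pi$ built from $k\ge j$ vectors of $\Ucal_1$. Countably many of the resulting relatively open sets $\{f\in\Ccal:|\pi(f-x)|<r\}$ cover $\Ccal\setminus\Kcal_{j-1}$. It thus suffices to prove, for one such choice, that almost surely $\Gamma(W_n)>\sqrt n\,\psi_n$ for all large $n$.

\smallskip
\emph{Step 1: a fixed time.} Use Lemma~\ref{lem:walk}, and let $\widetilde X_m$ be $X_m$ plus an independent uniform vector in $[-1,1]^k$. By (a) and (c),
\[
W_{km}=Y_m(0)+\pi^*\widetilde X_m+\Delta_m,\qquad\E\|\Delta_m\|^2\lesssim1+\E|X_m|_1\lesssim\sqrt m .
\]
The vector $\widetilde X_m$ is independent of $Y_m(0)$. By \eqref{eq:llt}, its density is $\lesssim m^{-k/2}e^{-c'|t|^2/m}$ for some $c'>0$. If $\Gamma(W_{km})\le\tau$ and $\|\Delta_m\|\le\tau$, then $\Gamma(Y_m(0)+\pi^*\widetilde X_m)\le(1+2R)\tau$. Condition on $Y_m(0)$, tile $\R^k$ by cubes of side $\sqrt m$, and apply Lemma~\ref{lem:vol} in each cube. Together with Chebyshev's inequality for $\Delta_m$, this yields
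\begin{equation}\label{eq:marginal}
\Pb\big(\Gamma(W_{km})\le\tau\big)\lesssim(\tau/\sqrt m)^j+\sqrt m/\tau^2 .
\end{equation}

\emph{Step 2: a dyadic block.} Let $\tau=\sqrt{2N}\,\psi_N$. For large $N$ we have $k\le\tau^2\le N$. Let $T$ be the first $n\ge N$ with $\Gamma(W_n)\le\tau$. On $\{T<2N\}$, the interval $[T,T+\tau^2]$ lies in $[N,3N]$ and contains at least $\tau^2/(2k)$ multiples of $k$. For each $n$ in this interval, the strong Markov property and Chebyshev's inequality give $\|W_n-W_T\|\le4G\tau$ with conditional probability at least $3/4$. Hence, by \eqref{eq:marginal},
\[
\tau^2\,\Pb(T<2N)\lesssim\sum_{N\le km\le3N}\Pb\big(\Gamma(W_{km})\le(1+8GR)\tau\big)
\lesssim N\big(\psi_N^j+N^{-1/2}\psi_N^{-2}\big)\lesssim N\psi_N^j .
\]
So $\Pb(T<2N)\lesssim\psi_N^{j-2}$, which is summable over $N=2^l$. Since $\sqrt n\,\psi_n\le\tau$ for $N\le n<2N$, the Borel--Cantelli lemma completes the proof.
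\end{proof}

\begin{corollary}[Upper bound from a logarithmic rate]\label{cor:upper}
Suppose Assumptions~\ref{ass:basic} and~\ref{ass:id} hold. Let $(\eps_n)$ be regular with index $\kappa$, let $j>\kappa$ be an integer, and let $b>1/(j-2)$. If almost surely
\[
d_n:=\sup_{f\in\Ccal_n(\eps_n)}\dist(f,\Ccal)=O\big((\log n)^{-b}\big),
\]
then almost surely $\wls\Ccal_n(\eps_n)\subset\Kcal_{j-1}$.
\end{corollary}

\begin{proof}
Let $f\in\Ccal_n(\eps_n)$. Comparing $f$ with every $x\in\Ccal$ in \eqref{eq:lin} gives $\ip{W_n}f\ge h(W_n)-n\eps_n$. The projection of $f$ onto $\Ccal$ therefore lies in $\Ccal[W_n,\,n\eps_n+\|W_n\|d_n]$.

Pinelis' inequality \citep[Theorem~3.5]{Pinelis} gives $\Pb(\max_{n\le N}\|W_n\|\ge s)\le2e^{-s^2/(8G^2N)}$. Applied along powers of two, it shows that
\begin{equation}\label{eq:lil}
\|W_n\|=O\big(\sqrt{n\log\log n}\big)\quad\text{almost surely}.
\end{equation}
Choose $1/(j-2)<b'<b$, and put $\psi_n=\sqrt n\,\eps_n+(\log(n+1))^{-b'}$. Then $\sum\psi_n^{j-2}/n<\infty$, and $n\eps_n+\|W_n\|d_n\le\sqrt n\,\psi_n$ for large $n$. Since $d_n\to0$, projecting onto $\Ccal$ does not change weak limits. Apply Proposition~\ref{prop:trans}.
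\end{proof}

The required rate follows from the quantitative hypotheses of \citep{BLS}, with a polynomial speed of uniform convergence.

\begin{assumption}[Quadratic growth and uniform convergence]\label{ass:qg}
There are $\mu,\gamma>0$ such that $\Lcal(f)-\min\Lcal\ge\frac\mu2\dist(f,\Ccal)^2$ on $B$ and, almost surely,
\[
e_n:=\sup_{f\in B}\Big|\frac1n\sum_{i=1}^n\ell(f,Z_i)-\E\,\ell(f,Z)\Big|=O(n^{-\gamma}).
\]
\end{assumption}

The condition on $e_n$ is automatic in finite dimension, by Hoeffding's inequality on a net. It also holds in any dimension for Lipschitz losses of linear predictors with bounded features \citep[Chapter~26]{SSBD}.

\begin{theorem}[Skeleton law]\label{thm:main}
Suppose Assumptions~\ref{ass:basic}--\ref{ass:qg} hold. If $(\eps_n)$ is regular with index $\kappa$ and $\eps_n\ge4GR/n$ for large $n$, then
\[
\wls_{n\to\infty}\Ccal_n(\eps_n)=\Kcal_\kappa\qquad\text{almost surely}.
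\]
For exact minimizers, almost surely $\Kcal_0\subset\wls\Ccal_n(0)\subset\Kcal_2$. If $\Ccal$ is norm compact, both statements also hold for the strong outer limit, and $\Kcal_j$ is the norm closure of $\skel_j\Ccal$.
\end{theorem}

\begin{proof}
The lower bounds are Theorem~\ref{thm:lower}. For the upper bounds we estimate $d_n$ as in \citep[Theorem~2]{BLS}, allowing $\eps_n=0$. Suppose $\Lcal_n(f)\le\min_B\Lcal_n+\eps_n$, and let $g$ be the projection of $f$ onto $\Ccal$. Every $f'$ on the segment $[g,f]$ satisfies $\Lcal_n(f')\le\Lcal_n(g)+\eps_n$ and $\dist(f',\Ccal)=\|f'-g\|$. If also $f'\in B$, then
\[
\frac\mu2\|f'-g\|^2\le\Lcal(f')-\Lcal(g)\le\eps_n+2e_n .
\]
For large $n$ this forces $\|f'-g\|<R-R_0$, so the segment cannot reach the boundary of $B$. The inequality therefore holds at $f'=f$, and $d_n$ decays polynomially. Apply Corollary~\ref{cor:upper} with $j=\kappa+1$, or Lemma~\ref{lem:lin}(ii) if $\kappa=\infty$.

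On a norm compact set the weak and norm topologies agree. Together with $d_n\to0$, this proves the last assertion.
\end{proof}

In particular, the outer limit is the same set $\Kcal_2$ for all tolerances $n^{-a}$ with $1/2<a<1$. Almost surely, no solver that achieves such a tolerance has a cluster point outside $\Kcal_2$. The segment argument also shows that Assumption~\ref{ass:qg} implies the last requirement of Assumption~\ref{ass:basic}.

\begin{remark}[Two examples]
For the hinge loss with uniform random labels independent of the features, $\Ccal$ is the set of $f$ with $|\ip fx|\le1$ for all $x$ in the support of the features. If this support is finite and spans $\R^d$, the risk is polyhedral and Theorem~\ref{thm:main} applies. Then $\Kcal_2$ is the union of the faces of this polytope of dimension at most two.

For the convex relaxation of principal component analysis, let $\Fcal$ be the indicator of the positive semidefinite matrices $A$ of trace one. Let $\ell(A,z)=-z^*Az$, with $Z$ uniform on the unit sphere. Every feasible matrix is optimal. At rank $r$, the space $V_A$ has dimension $r(r+1)/2-1$ over $\R$ and $r^2-1$ over $\mathbb C$. The $n^{-3/4}$-minimizers therefore accumulate at exactly the feasible matrices of rank at most two for real data, and of rank one for complex data.
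\end{remark}

\section{Vanishing regularization as a selection mechanism}\label{sec:tik}

It is noted in \citep{BLS} that a regularized selector may become ill-conditioned as its parameter tends to zero. We can describe its limiting behavior exactly.

\begin{theorem}[Cluster set of the Tikhonov solution]\label{thm:tik}
Suppose Assumptions~\ref{ass:basic}--\ref{ass:qg} hold. Let $(\lambda_n)$ be regular with index $\kappa$, and suppose $n\lambda_n\to\infty$. Let $f_n$ be the unique minimizer of $J_n=\Lcal_n+\frac{\lambda_n}2\|\cdot\|^2$. Almost surely, the set of weak cluster points of $(f_n)$ is $\Kcal_\kappa$.
\end{theorem}

\begin{proof}
Comparison with a minimizer of $\Lcal_n$ in $B$ shows that $f_n\in B\cap\Ccal_n(\lambda_nR^2/2)$ for large $n$. By Theorem~\ref{thm:main}, all weak cluster points lie in $\Kcal_\kappa$.

Conversely, take an integer $2\le j\le\kappa$, and take $U$ and $Q$ as in the proof of Theorem~\ref{thm:lower}. For rational $\alpha>0$, apply Proposition~\ref{prop:rec} with $\eps_n=\alpha^2\lambda_n/2$. Almost surely, for infinitely many $n$ there is $g_n\in Q$ with $J_n(g_n)\le J_n(f_n)+\eps_n$. Strong convexity gives $\|g_n-f_n\|\le\alpha$. Moreover $g_n\in\Ccal_n(\eps_n+\lambda_nR^2/2)$, so the weak cluster points of $(g_n)$ lie in $Q\cap\Ccal\subset U$. Hence $(f_n)$ has a weak cluster point within distance $\alpha$ of $U$. This holds simultaneously for all the countably many $U$ and $\alpha$. The cluster set is weakly closed, so it contains $\Kcal_j$. If $\kappa=\infty$, it contains every $\Kcal_j$, hence $\Ccal$.
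\end{proof}

Thus, for $\lambda_n=n^{-a}$ with $1/2<a<1$, a single sequence of unique solutions accumulates on the entire closed $2$-skeleton. If the minimum-norm point of $\Ccal$ lies outside $\Kcal_2$, it is not even a cluster point.

\section{Sharpness for exact minimizers}\label{sec:sharp}

The following construction adds one coordinate, whose sampling noise acts as a Tikhonov parameter on the others.

\begin{theorem}[Prescribing the skeleton]\label{thm:sharp}
Let $\Ccal\subset\Hcal$ be nonempty, bounded, closed and convex, with closed skeleta $\Kcal_j$. Let $\kappa\in\{0,2,3,\dots,\infty\}$. There is a problem on $\Hcal\times\R$ with a linear loss and solution set $\Ccal\times\{0\}$ such that:
\begin{enumerate}[label=(\roman*),leftmargin=22pt,itemsep=0pt]
\item Assumptions~\ref{ass:basic} and~\ref{ass:id} hold, as does the bound on $e_n$ in Assumption~\ref{ass:qg};
\item quadratic growth holds if $\kappa\in\{0,2\}$;
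\item almost surely, the empirical minimizers are unique and their weak cluster set is $\Kcal_\kappa\times\{0\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $(v_i)$ be an orthonormal basis of $\Hcal$, and let $\eta,\upsilon_1,\upsilon_2,\dots$ be independent and uniform on $[-1,1]$. Put $Z=(\sum_i2^{-i}\upsilon_iv_i,\ \eta)$ and $\ell(f,z)=-\ip zf$. Then $\xi(z)=z$, Assumption~\ref{ass:id} holds, and \eqref{eq:lil} bounds $e_n$. The space $\Ucal$ contains $(0,1)$ and every $(v_i,0)$. Write $W_n/n=(s_n,\bar\eta_n)$.

\smallskip
\emph{The case $\kappa=0$.} Take $\Fcal=\iota_{\Ccal\times\{0\}}$. Given the other coordinates, the $i$th coordinate of $s_n$ has a density. So, almost surely, the convex function $t\mapsto h(s_n+tv_i)$ is differentiable at $0$ for every $i$. Every maximizer $x$ of $\ip{s_n}\cdot$ on $\Ccal$ has $\ip x{v_i}$ equal to this derivative. The maximizer is therefore unique, and hence extreme. Theorem~\ref{thm:lower} gives the reverse inclusion.

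\smallskip
\emph{Construction for $\kappa\ge2$.} Let $\chi(s)=\int_0^{|s|}p(r)\,dr$, where
\[
p(r)=\begin{cases}
\min\{r,1\},&\kappa=2,\\
(\log(e+1/r))^{-1/(\kappa-2)},&3\le\kappa<\infty,\\
1/\log(e+\log(1+1/r)),&\kappa=\infty.
\end{cases}
\]
The function $\chi$ is even, convex and $C^1$, with $\chi'(0)=0$ and $|\chi'|\le1$. Let $R_0=\sup_{\Ccal}\|x\|$ and $\omega(x)=1+(R_0^2-\|x\|^2)/2$, so that $1\le\omega\le\omega(0)$ on $\Ccal$. Define
\[
\Fcal(x,y)=\iota_{\Ccal}(x)+\sup_{s\in\R}\{sy-\omega(x)\chi(s)\}.
\]
Since $\omega$ is concave and $\chi\ge0$, $\Fcal$ is convex and lower semicontinuous. For $x\in\Ccal$, Fenchel duality gives
\[
\min_y\{\Fcal(x,y)-sy\}=-\omega(x)\chi(s),\qquad\text{attained only at }y=\omega(x)\chi'(s).
\]
Taking $s=0$ shows that the solution set is $\Ccal\times\{0\}$. Taking $s=\bar\eta_n$, which is almost surely nonzero, shows that the empirical minimizer is unique and given by
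\begin{equation}\label{eq:marg}
x_n=\argmin_{x\in\Ccal}\Big\{\frac{\chi(\bar\eta_n)}2\|x\|^2-\ip{s_n}x\Big\},\qquad y_n=\omega(x_n)\chi'(\bar\eta_n)\to0 .
\end{equation}
Assumption~\ref{ass:basic} thus holds with $R=R_0+\omega(0)$.

\smallskip
\emph{Upper bound.} For $\kappa=2$, the inequality $\chi(s)\le s^2/2$ gives $\Fcal(x,y)\ge\iota_{\Ccal}(x)+y^2/(2\omega(0))$. This is quadratic growth, and Theorem~\ref{thm:main} applies. For $3\le\kappa<\infty$, \eqref{eq:lil} gives $|y_n|=O((\log n)^{-1/(\kappa-2)})$, and Corollary~\ref{cor:upper} applies with zero tolerance and $j=\kappa+1$. For $\kappa=\infty$, use $y_n\to0$.

\smallskip
\emph{Lower bound.} Let $\eps_n=8GR\,\chi(n^{-1/2})$. This sequence is regular by convexity of $\chi$, and it is at least $4GR/n$ for large $n$. Its index is $\kappa$, because $\frac12p(s/2)\le\chi(s)/s\le p(s)$.

Take an integer $2\le j\le\kappa$ and a set $U$, from a countable base of the weak topology of $\Ccal\times\{0\}$, that meets the $j$-skeleton. Apply Lemma~\ref{lem:peak} with $\Vcal=\operatorname{span}\{(v_i,0)\}$. Add $(0,1)$ to $u_0$, which leaves $q$ unchanged on $\Ccal\times\{0\}$, and rescale into $\Ucal_1$. Now use Proposition~\ref{prop:rec} with $\lambda_n=0$, $v=(0,1)$ and an integer $K\ge1$. Almost surely, for infinitely many $n$, the set $Q$ contains an $\eps_n$-minimizer $(x_n',y_n')$ and $\bar\eta_n\ge K/\sqrt n$. At these times $\chi(\bar\eta_n)\ge K\chi(n^{-1/2})$, and strong convexity in \eqref{eq:marg} gives
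\[
\|x_n'-x_n\|^2\le\frac{2\eps_n}{\chi(\bar\eta_n)}\le\frac{16GR}K .
\]
The weak cluster points of $(x_n',y_n')$ lie in $U$. So $(x_n,y_n)$ has a weak cluster point within distance $4\sqrt{GR/K}$ of $U$. As $j$, $U$ and $K$ range over countable sets, we conclude as in Theorem~\ref{thm:tik}.
\end{proof}

The cases $\kappa=0$ and $\kappa=2$ attain the two bounds for exact minimizers in Theorem~\ref{thm:main}. The case $\kappa=j$ shows that Corollary~\ref{cor:upper} fails at $b=1/(j-2)$ whenever $\Kcal_j\ne\Kcal_{j-1}$. The case $\kappa=\infty$ shows that, under Mosco convergence and boundedness alone, the inclusion in $\Ccal$ cannot be improved, even for independent data and unique empirical minimizers.

\section{Conclusion}

Under independent sampling, identifiability and quadratic growth with uniform convergence, the inclusion given by upper semicontinuity sharpens to an identity. The outer limit of the near-minimizers is a closed skeleton of the solution set, and its dimension depends only on the tolerance. The lower bound holds without the growth and uniform convergence hypotheses, whereas the upper bound can fail completely without a growth condition. Two cases remain open: the exact outer limit for tolerances below the order $1/n$, where it depends on the loss, and the strong outer limit when the solution set is not norm compact.

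\begingroup
\small
\setlength{\bibsep}{2pt}
\begin{thebibliography}{99}

\bibitem{BLS}
K.~Bounja, L.~Laayouni, A.~Sakat, A Mosco sufficient condition for intrinsic stability of non-unique convex Empirical Risk Minimization (2026). arXiv:2601.17646.

\bibitem{Schotz}
C.~Sch\"otz, Strong laws of large numbers for generalizations of Fr\'echet mean sets, Statistics 56 (2022) 34--52. arXiv:2012.12762.

\bibitem{KingWets}
A.~J. King, R.~J.-B. Wets, Epi-consistency of convex stochastic programs, Stochastics and Stochastics Reports 34 (1991) 83--92.

\bibitem{EvansJaffe}
S.~N. Evans, A.~Q. Jaffe, Strong laws of large numbers for Fr\'echet means (2020). arXiv:2012.12859.

\bibitem{CapRakh}
A.~Caponnetto, A.~Rakhlin, Stability properties of empirical risk minimization over Donsker classes, Journal of Machine Learning Research 7 (2006) 2565--2583.

\bibitem{BlanchardJaffe}
M.~Blanchard, A.~Q. Jaffe, Fr\'echet mean set estimation in the Hausdorff metric, via relaxation (2022). arXiv:2212.12057.

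\bibitem{DvoretzkyErdos}
A.~Dvoretzky, P.~Erd\H os, Some problems on random walk in space, in: Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability, 1951, pp. 353--367.

\bibitem{McDonald}
D.~R. McDonald, On local limit theorem for integer-valued random variables, Theory of Probability and Its Applications 24 (1979) 613--619.

\bibitem{AndersonKlee}
R.~D. Anderson, V.~L. Klee, Convex functions and upper semi-continuous collections, Duke Mathematical Journal 19 (1952) 349--357.

\bibitem{AAC}
G.~Alberti, L.~Ambrosio, P.~Cannarsa, On the singularities of convex functions, Manuscripta Mathematica 76 (1992) 421--435.

\bibitem{Strassen}
V.~Strassen, The existence of probability measures with given marginals, Annals of Mathematical Statistics 36 (1965) 423--439.

\bibitem{KochenStone}
S.~Kochen, C.~Stone, A note on the Borel--Cantelli lemma, Illinois Journal of Mathematics 8 (1964) 248--251.

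\bibitem{Pinelis}
I.~Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, Annals of Probability 22 (1994) 1679--1706.

\bibitem{SSBD}
S.~Shalev-Shwartz, S.~Ben-David, Understanding Machine Learning: From Theory to Algorithms, Cambridge University Press, Cambridge, 2014.

\end{thebibliography}
\endgroup
\end{document}
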